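# Counting Clusters of Comparable Items under Generalised Preferential Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Chau, González and Sejdinovic (2022) introduced generalised preferential Gaussian processes (GPGP) for preferences that no single utility explains. They proposed summarising such preferences by clusters of items, each with its own utility. We ask how many clusters this takes when the preference function is itself drawn from the model. For items in $[0,1]^d$, tolerance $\varepsilon$ and clusters of arbitrary shape, the least number is almost surely $\varepsilon^{-\gamma+o(1)}$. We determine $\gamma$ in every dimension, for every Matérn kernel and for the RBF kernel. For smooth kernels it depends on the parity of the number of covariates: $\gamma=d/2$ for even $d$, and $\gamma=d/2-1/6$ for odd $d$. In that case we also identify the leading coefficient, up to factors depending only on $d$, as the integral of an explicit local density.

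## 1 Introduction

Preferences that are inconsistent overall are often consistent among suitable items. A customer may rank laptops coherently, and tablets too, while producing cycles when the two are mixed. Chau et al. (2022) turn this into a procedure. They fit a skew-symmetric preference function with a GPGP and then extract $L$ *clusters of comparable items*, each governed by one utility. The number $L$ is an input, and their analysis assumes that the clusters exist. The GPGP prior has no clusters built into it, so it is natural to ask how large $L$ must be before the model's own preference functions admit such a description.

Our contributions are as follows:

1. We find the exact exponent of the number of clusters for all dimensions and all Matérn and RBF base kernels (Theorem 1). The lower bound allows clusters of any shape, and it survives discarding any fixed fraction of the items.

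2. For sufficiently smooth kernels, we show that the number is governed by a local density computed from derivatives of the preference function (Theorem 2). Matching clusters are constructed explicitly. In odd dimension they are thin needles.

3. For the RBF kernel, we show that the same exponent governs the average error of the best $L$ clusters (Theorem 3). We also show that numerical rank underestimates the required $L$ exponentially.

Section 2 reviews the model and related work. Section 3 states the results, Section 4 works through examples, and Section 5 concludes. Proofs of the theorems are in the Appendix.

## 2 Background

In a duel between items $x$ and $y$, the log-odds that $x$ wins is a skew-symmetric function $g(x,y)$. Chu and Ghahramani (2005) take $g(x,y)=f(x)-f(y)$ and place a Gaussian process prior on the utility $f$. A GPGP instead makes $g$ a centred Gaussian process with covariance
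$$k_E((u,u'),(v,v'))=k(u,v)k(u',v')-k(u,v')k(u',v),$$
a kernel studied earlier by Pahikkala et al. (2010) and Waegeman et al. (2012).

Throughout, the item space is $\mathcal X=[0,1]^d$ and $|A|$ denotes volume. The base kernel $k$ is either Matérn with smoothness $\nu\in(0,\infty)$, with spectral density proportional to $(\ell^{-2}+|\xi|^2)^{-\nu-d/2}$, or RBF, which we label $\nu=\infty$. Amplitude and lengthscale are arbitrary, and $g$ is the continuous version of the process.

Inconsistency is measured by
$$\operatorname{curl}(x,y,z)=g(x,y)+g(y,z)+g(z,x),$$
as in the Hodge approach to ranking (Jiang et al., 2011). It vanishes on a set exactly when $g$ is a utility difference there.

The closest earlier work is by Cebra and Strang (2022), who show that similar competitors are nearly transitive when $g$ is smooth. They identify the skew-symmetric mixed Hessian as the leading source of cycles and note that it vanishes when $d=1$. Their expansion implies that $O(\varepsilon^{-d/2})$ small cubes suffice as clusters, or $O(\varepsilon^{-1/3})$ intervals when $d=1$. It does not show whether better clusters exist. Low-rank decompositions (Balduzzi et al., 2018; Strang et al., 2022) split the function $g$ into simple terms, whereas we split the items. To our knowledge, the optimal number of clusters has not been determined before.

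Our lower bounds are related to harmonic analysis. Oscillatory integral operators with a nondegenerate phase decay at rate $d/2$ (Hörmander, 1973), and a two-sided fold costs $1/6$ (Melrose and Taylor, 1985; Pan and Sogge, 1990). Such estimates control sublevel sets (Carbery et al., 1999). We observe that skew-symmetry generically forces a fold along the diagonal in odd dimension, and we use these classical estimates to prove Theorem 3. They assume more smoothness than Matérn samples have in general, so Theorems 1 and 2 are proved by direct arguments. Those arguments borrow a dyadic decomposition from Phong and Stein (1991) and the "two-ends" reduction from Wolff (1995).

## 3 Methodology

### 3.1 Rankable clusters

**Definition 1 ($\varepsilon$-rankability).** A set $A$ is *$\varepsilon$-rankable* if $|\operatorname{curl}|\le\varepsilon$ on $A^3$. For $p\in(0,1]$, let $N_p(\varepsilon)$ be the least number of closed $\varepsilon$-rankable subsets of $\mathcal X$ whose union has volume at least $p$. Write $N=N_1$.

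If $A$ is $\varepsilon$-rankable and $x_0\in A$, the utility $f=g(\cdot,x_0)$ satisfies $|g(x,y)-f(x)+f(y)|\le\varepsilon$ on $A^2$. Conversely, any utility with error $\varepsilon/3$ makes $A$ $\varepsilon$-rankable. Subsets and closures of $\varepsilon$-rankable sets are $\varepsilon$-rankable, so neither closedness nor overlap is a restriction. Chau et al. also require preferences between clusters to vanish. We do not, so our lower bounds apply to their clusters as well.

The number $N(\varepsilon)$ also describes large finite catalogues. For a dense sequence of items, the number of clusters needed for the first $n$ increases to $N(\varepsilon)$. Indeed, if $L$ clusters suffice for every $n$, a diagonal argument partitions the whole sequence into $L$ clusters, whose closures cover $\mathcal X$.

### 3.2 The number of clusters

Define
$$
\gamma=\begin{cases}
\dfrac{d}{2\nu}, & \nu\le1,\\[2mm]
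\dfrac d2, & \nu>1,\ d\text{ even},\\[2mm]
\dfrac{d-1}{2}+\dfrac1{1+\min(\nu,2)}, & \nu>1,\ d\text{ odd}.
\end{cases}
$$

**Theorem 1 (Cluster exponent).** *Let $d\ge1$ and $\nu\in(0,\infty]$. Almost surely, for every $p\in(0,1]$,*
$$\lim_{\varepsilon\to0}\frac{\log N_p(\varepsilon)}{\log(1/\varepsilon)}=\gamma .$$

To see where parity comes from, suppose $\nu>1$ and put
$$M(x,y)=\big(\partial_{x_i}\partial_{y_j}g(x,y)\big)_{i,j},\qquad B(x)=M(x,x).$$
For nearby items, $\operatorname{curl}(x,y,z)\approx(y-x)^\top B(x)(z-x)$. This suggests clusters of width $\sqrt\varepsilon$. But $B(x)$ is skew-symmetric, so in odd dimension it has a null vector. A cluster can extend along that vector until higher-order terms intervene, which for smooth $g$ happens at length $\varepsilon^{1/3}$.

The main work is to exclude every other shape. A bound on diameters cannot do this in general. For $g(x,y)=x_1y_2-x_2y_1$, every convex set of area $\varepsilon/2$ is $\varepsilon$-rankable, however long it is.

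### 3.3 The local density of clusters

Call $(d,\nu)$ *regular* if $d$ is even and $\nu>1$, or $d$ is odd and $\nu>2$. Put $m=\lfloor d/2\rfloor$. Let $\Pi(x)$ be the square root of the product of the $2m$ largest singular values of $B(x)$, with $\Pi=1$ when $d=1$. For even $d$ this is the absolute value of the Pfaffian.

In the regular odd case, where $\Pi(x)>0$, let $e$ be a unit null vector of $B(x)$ and put
$$\kappa(x)=(e\cdot\nabla_x)^2(e\cdot\nabla_y)\,g(x,y)\big|_{y=x}.$$
Define
$$\rho=\Pi\quad(d\text{ even}),\qquad \rho=\Pi\,|\kappa|^{1/3}\quad(d\text{ odd}),\qquad V(g)=\int_{\mathcal X}\rho ,$$
with $\rho=0$ where $\Pi=0$. The function $\rho$ is continuous.

**Theorem 2 (Volume law).** *There are constants $0<c_d\le C_d<\infty$, depending only on $d$, such that in the regular case, almost surely, $0<V(g)<\infty$ and*
$$c_dV(g)\le\liminf_{\varepsilon\to0}\varepsilon^\gamma N(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon^\gamma N(\varepsilon)\le C_dV(g).$$

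For even $d$, $V(g)$ is the volume of $\mathcal X$ measured by the two-form $B$. Up to constants, each cluster can hold $\varepsilon^{d/2}$ of this volume.

### 3.4 Average error

A bound on every triple may seem too strict. For a measurable partition $A_1,\dots,A_L$ of $\mathcal X$ and measurable utilities $f_l$, consider instead
$$\mathcal E=\sum_{l:\,|A_l|>0}\frac1{|A_l|}\iint_{A_l^2}|g(x,y)-f_l(x)+f_l(y)|\,dx\,dy .$$
This is the mean error in log-odds when a random item meets a random member of its own cluster. Let $\mathcal E_L$ be its infimum over partitions and utilities.

**Theorem 3 (Average error).** *For the RBF kernel, almost surely there are $0<c\le C<\infty$ such that $cL^{-1/\gamma}\le\mathcal E_L\le CL^{-1/\gamma}$ for all $L\ge1$.*

The posterior after finitely many duels is absolutely continuous with respect to the prior. All three theorems therefore hold for posterior draws too.

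## 4 Examples

The examples in this section are analytic, and we report no simulations.

**Common kernels.** Table 1 lists the exponent for standard choices. Smoothness stops helping at $\nu=1$ in even dimension and at $\nu=2$ in odd dimension.

| Base kernel | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|---|
| Matérn $1/2$ | 1 | 2 | 3 | 4 | 5 |
| Matérn $3/2$ | 2/5 | 1 | 7/5 | 2 | 12/5 |
| Matérn $5/2$, RBF | 1/3 | 1 | 4/3 | 2 | 7/3 |

*Table 1: The exponent $\gamma$.*

**Numerical rank.** In the block model of Chau et al., $L$ clusters give an operator of rank $2L$. One might therefore estimate $L$ from the spectrum of a fitted $g$. For the unit-amplitude RBF kernel,
$$g(x,y)=\sum_{a,b}\xi_{ab}\varphi_a(x)\varphi_b(y),\qquad \varphi_a(x)=\frac{e^{-|x|^2/2\ell^2}x^a}{\ell^{|a|}\sqrt{a!}},$$
where $(\xi_{ab})$ is a skew-symmetric standard Gaussian array indexed by multi-indices. Almost surely $|\xi_{ab}|=O(1+|a|+|b|)$, while $\sup_{\mathcal X}|\varphi_a|$ decays faster than exponentially in $|a|$. Truncation gives a uniform $\varepsilon$-approximation of rank $O(\log^d(1/\varepsilon))$. Yet order $\varepsilon^{-\gamma}$ clusters are needed.

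**Latent states.** In another simulation, Chau et al. give each item one of $L$ states and use a separate utility for each *pair* of states. Suppose $\nu>1$ and we require such utility differences to match $g$ within $\varepsilon$. Then the least $L$ is of order $\varepsilon^{-d/2}$ for every $d$, with no parity effect.

Cubes of side $c\sqrt\varepsilon$ suffice because $M$ is bounded. Conversely, at two fixed distinct interior points $M$ is a nondegenerate Gaussian matrix, hence almost surely invertible. Take small balls around the two points and the state with the largest share of each. Corollary 1 in Appendix C then gives $L^{-2}=O(\varepsilon^d)$.

## 5 Conclusion and Discussion

We determined how many rankable clusters a GPGP draw needs. The number grows polynomially as the tolerance shrinks, even for analytic kernels. A fit by a few accurate clusters thus reflects structure that the prior does not supply. Our construction also suggests what to look for in smooth fits: the density $\rho$ indicates where clusters are needed, and in odd dimension the null vector of $B$ indicates how to orient them.

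We have not shown that $\varepsilon^\gamma N(\varepsilon)$ converges in the regular case, and outside that case we have not identified the subpolynomial factors. Our notion of rankability is also cardinal. Asking only that the signs of $g$ be transitive within each cluster is a different problem, which we leave open.

# Appendix

## A Preliminaries

Write
$$\Box F(x,x';y,y')=F(x,y)-F(x',y)-F(x,y')+F(x',y').$$
Since $\Box g(x,x';y,y')=\operatorname{curl}(x,y,x')-\operatorname{curl}(x,y',x')$, we have $|\Box g|\le2\varepsilon$ on an $\varepsilon$-rankable set. Also $\operatorname{curl}(x,y,z)=\Box g(y,x;z,x)$, so for $\nu>1$,
$$\operatorname{curl}(x,y,z)=\int_0^1\!\!\int_0^1(y-x)^\top M\big(x+t(y-x),\,x+t'(z-x)\big)(z-x)\,dt\,dt'. \tag{1}$$

Let $\mathcal H$ be the RKHS of $k$ on $\mathbb R^d$ and let $\phi(x)=k(\cdot,x)$. Let $W$ be an isonormal Gaussian process on $\Lambda^2\mathcal H$, where
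$$\langle a\wedge b,a'\wedge b'\rangle=\langle a,a'\rangle\langle b,b'\rangle-\langle a,b'\rangle\langle b,a'\rangle.$$
We may take $g(x,y)=W(\phi(x)\wedge\phi(y))$. Then
$$\operatorname{curl}(x,y,z)=W\big((\phi(y)-\phi(x))\wedge(\phi(z)-\phi(x))\big). \tag{2}$$

We use the following standard facts.

- The spectral measure has finite moments of all orders below $2\nu$. Hence $\phi$ is of Hölder class $C^\beta$ for every non-integer $\beta<\nu$.
- By Kolmogorov's criterion, the derivatives $\partial_x^a\partial_y^bg=W(\partial^a\phi\wedge\partial^b\phi)$ with $|a|,|b|<\nu$ exist. They are locally Hölder of every order below $\min(1,\nu-\max(|a|,|b|))$.
- The spectral density is positive, so distinct vectors $\partial^a\phi(x)$ with $|a|<\nu$ are linearly independent.

**Lemma 1.** *Let $\psi,\psi':\mathcal X\to\mathcal H$ be $\beta$-Hölder, let $0<\alpha<\beta\le1$, and let $F(x,y)=W(\psi(x)\wedge\psi'(y))$. Almost surely there is $C$ such that $|\Box F(x,x';y,y')|\le Cr^{2\alpha}$ whenever $|x-x'|,|y-y'|\le r$.*

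*Proof.* For dyadic $r$, cover these quadruples by $O(r^{-2d})$ products $Q^2\times Q'^2$ of cubes of side at most $3r$. After rescaling the cubes to unit size, $r^{-2\beta}\Box F$ has uniformly bounded variance and a uniformly Hölder canonical metric. By the Dudley and Borell–TIS inequalities (Adler and Taylor, 2007), its supremum exceeds $r^{-2(\beta-\alpha)}$ with probability at most $C\exp(-cr^{-4(\beta-\alpha)})$. A union bound and Borel–Cantelli finish the proof. ∎

**Lemma 2.** *If $\nu>1$, then almost surely $\Pi>0$ almost everywhere. In the regular case the same holds for $\rho$.*

*Proof.* Fix $x$ and let $\mathcal T$ be the span of the $\partial_i\phi(x)$. The entries of $B(x)$ above the diagonal form a nondegenerate Gaussian vector, so $B(x)$ has rank $2m$ almost surely. In the regular odd case, condition on the restriction of $W$ to $\Lambda^2\mathcal T$, which determines $e$ up to sign. Since $\partial_e^2\phi\wedge\partial_e\phi\notin\Lambda^2\mathcal T$, the variable $\kappa(x)$ is conditionally Gaussian with positive variance. Now apply Fubini's theorem. ∎

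**Lemma 3.** *Let $\nu>1$. Almost surely, for every $r>0$ and all sufficiently small $\varepsilon$, every $\varepsilon$-rankable subset of $\mathcal X$ is covered by $2d+2$ balls of radius $r$.*

*Proof.* For distinct $y_0,\dots,y_{2d+2}$, consider the variables $\operatorname{curl}(y_0,y_i,y_j)$ with $1\le i<j$. By (2) they form a nondegenerate Gaussian vector, of dimension $\binom{2d+2}2=d(2d+3)+1$. This exceeds the number of coordinates of the points.

A $C^1$ random field with locally bounded densities, mapping into a space of higher dimension, almost surely has no zeros (Azaïs and Wschebor, 2009, Proposition 6.11). Hence the largest absolute curl is bounded below on the compact set of $r$-separated $(2d+3)$-tuples in $\mathcal X$. For small $\varepsilon$, a maximal $r$-separated subset of an $\varepsilon$-rankable set therefore has at most $2d+2$ points. ∎

## B Constructing the clusters

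For $\nu\le1$, Lemma 1 with $\psi=\psi'=\phi$ shows that cubes of side $c\varepsilon^{1/(2\alpha)}$ are $\varepsilon$-rankable, for any $\alpha<\nu$.

For $\nu>1$, (1) shows that cubes of side $c\sqrt\varepsilon$ are $\varepsilon$-rankable.

Now let $d$ be odd and suppose $M$ is $\alpha$-Hölder. Use cubes of side $r=\varepsilon^{1/(2+\alpha)}$. In each cube, choose a null vector $e$ of $B$ at one point. Cut the cube into $O((r/\sqrt\varepsilon)^{d-1})$ needles whose projections onto $e^\perp$ have diameter at most $\sqrt\varepsilon$. By (1), on each needle
$$|\operatorname{curl}|\le\|B\|\varepsilon+Cr^{2+\alpha}\le C\varepsilon .$$
Replacing $\varepsilon$ by $\varepsilon/C$ gives $O(\varepsilon^{-(d-1)/2-1/(2+\alpha)})$ clusters. Any $\alpha<\min(\nu-1,1)$ is allowed, and $\alpha=1$ is allowed when $\nu>2$. This proves the upper bounds in Theorem 1.

In the regular case, counting only the cubes that meet a convex body $S$ shows that $S$ is covered by
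$$(C|S|+o(1))\,\varepsilon^{-\gamma} \tag{3}$$
$\varepsilon$-rankable sets. Here $C$ depends only on $d$, a bound for $M$ on $S^2$ and, for odd $d$, its Lipschitz constant there.

## C Deterministic volume bounds

**Lemma 4.** *Let $A,A'\subset\mathbb R^d$ be compact and let $F(x,y)=x^\top y+E(x,y)$ be continuous on $A\times A'$. Suppose that throughout this product,*
$$|\Box F|\le\varepsilon,\qquad|\Box E(x,x';y,y')|\le\frac{|x-x'|\,|y-y'|}{d+1}.$$
*Then $|A||A'|\le(d+1)\varepsilon^d$.*

*Proof.* We use induction on $d$. The case $d=0$ is trivial, with a point having volume one. Put $\delta=1/(d+1)$. We may assume that $A'$ has diameter $R>0$, attained at $y_0,y_1$. Put
$$v=\frac{y_1-y_0}R,\qquad\xi(x)=\frac{F(x,y_1)-F(x,y_0)}R.$$
On $A$, the function $\xi$ takes values in an interval of length $\varepsilon/R$, and $\xi(x)-v^\top x$ is $\delta$-Lipschitz. Writing $x_\perp$ for the projection onto $v^\perp$, define
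$$A_a=\{x_\perp:x\in A,\ \xi(x)=a\},\qquad A'_b=\{y_\perp:y\in A',\ v^\top y=b\}.$$
On lines parallel to $v$, $\xi$ multiplies distances by at least $1-\delta$. Thus $|A|\le(1-\delta)^{-1}\int|A_a|\,da$. Also $|A'|=\int|A'_b|\,db$, where $b$ ranges over an interval of length $R$.

Two points on a level set of $\xi$ satisfy $|v^\top(x-x')|\le\delta|x-x'|$, and hence $|x-x'|\le|x_\perp-x'_\perp|/(1-\delta)$. On a pair of slices,
$$F=x_\perp^\top y_\perp+b\,v^\top x+E,$$
and $\Box$ annihilates the middle term. Since $\delta/(1-\delta)=1/d$, the slices satisfy the hypothesis in dimension $d-1$. Therefore
$$|A||A'|\le\frac{d+1}d\cdot\frac\varepsilon R\cdot R\cdot d\,\varepsilon^{d-1}.\qquad∎$$

**Corollary 1.** *Suppose the mixed Hessian $M$ of $F$ is continuous and satisfies $\|MM_0^{-1}-\mathrm{Id}\|\le1/(d+1)$ on a product of convex sets containing $A\times A'$, where $M_0$ is a fixed invertible matrix. If $|\Box F|\le\varepsilon$ on $A\times A'$, then*
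$$|A||A'|\le(d+1)\varepsilon^d/|\det M_0|.$$

*Proof.* Apply Lemma 4 in the variables $x$ and $M_0y$. ∎

Now let $d=2m+1$ and write points as $(w,s)\in\mathbb R^{2m}\times\mathbb R$. Let $J$ be block diagonal with $m$ blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Let $\mathcal F_m(K,\delta)$ consist of the skew-symmetric functions $h$ on $\Omega^2$, where $\Omega=\mathbb R^{2m}\times I$ for an open interval $I$, with the following properties. They have continuous derivatives up to order two in each argument, and
$$\|M_h-J\oplus0\|\le\delta,\qquad\|\partial_x^2\partial_yh\|\le K,\qquad|\partial_s^2\partial_{s'}h-1|\le\delta .$$
Here $M_h$ is the mixed Hessian. By skew-symmetry, $\|\partial_x\partial_y^2h\|\le K$ as well.

**Lemma 5.** *For every $m\ge0$ and $K\ge1$ there are $\delta,C>0$ with the following property. If $h\in\mathcal F_m(K,\delta)$ and a compact set $A\subset\Omega$ is $\varepsilon$-rankable for $h$, then $|A|\le C\varepsilon^{m+1/3}$.*

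*Proof.* We use induction on $m$. Choose a small $\theta=\theta(m,K)$ with $1/\theta$ an integer, and then a much smaller $\delta$. Let $R$ be the diameter of $A$.

*Case 1: $R\le\varepsilon^{1/3}$.* By Corollary 1 with $M_0=J$, each slice at fixed $s$ has volume at most $C\varepsilon^m$. Hence $|A|\le C\varepsilon^{m+1/3}$.

*Case 2: some $y_0,y_1\in A$ have $w$-coordinates at distance $t>\theta R$.* Here $m\ge1$. After an orthogonal change of $w$ preserving $J$, these coordinates differ by $te_1$. Put
$$\xi(x)=\frac{h(y_1,x)-h(y_0,x)}t.$$
Then $|\nabla\xi-e_2|\le\delta/\theta$ and $\|\nabla^2\xi\|\le K/\theta$ on $\Omega$. On $A$, the function $\xi$ varies by at most $2\varepsilon/(\theta R)$.

With $u=(x_3,\dots,x_{2m},s)$, the map $x\mapsto(x_1,\xi(x),u)$ is a diffeomorphism of $\Omega$ with Jacobian at least $1/2$. Each slice $\{x_1=a,\ \xi=b\}$ is a graph $\Gamma(u)=(a,\psi(u),u)$ over $\mathbb R^{2m-2}\times I$, with
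$$|\nabla\psi|\le2\delta/\theta,\qquad\|\nabla^2\psi\|\le CK/\theta.$$
Put $\tilde h(u,u')=h(\Gamma(u),\Gamma(u'))$. Its mixed Hessian is within $C\delta/\theta$ of $J\oplus0$ in dimension $d-2$. Its derivative $\partial_u^2\partial_{u'}\tilde h$ is bounded by a constant $K'$ independent of $\delta$. Finally,
$$\partial_s^2\partial_{s'}\tilde h=\partial_x^2\partial_yh\,[\Gamma_s,\Gamma_s,\Gamma_{s'}]+\Gamma_{ss}^\top M_h\Gamma_{s'}=1+O(K\delta/\theta^2).$$
This holds because $\Gamma_s$ and $\Gamma_{s'}$ are within $2\delta/\theta$ of the last coordinate vector, which $J\oplus0$ annihilates.

For small $\delta$, the induction hypothesis thus applies on every slice. Integrating over $a$ and $b$,
$$|A|\le2\cdot R\cdot\frac{2\varepsilon}{\theta R}\cdot C\varepsilon^{m-2/3}\le C'\varepsilon^{m+1/3}.$$

*Case 3: neither case applies.* Then $A$ is covered by $1/\theta$ cylinders
$$Q_i=\{|w-w_0|\le\theta R\}\times I_i,$$
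where the $I_i$ are closed intervals of length at most $\theta R$. Put $A_i=A\cap Q_i$, and let $A_j$ have the largest volume.

Let $\Delta(s,s')$ be the Schur complement of the $w$-block in $M_h((w_0,s),(w_0,s'))$. For $s=s'$ this matrix is skew-symmetric of odd order, so $\Delta(s,s)=0$. Its off-diagonal blocks have norm at most $\delta$, so $\partial_s\Delta=1+O(K\delta)$. Consequently $|\Delta(s,s')|\ge|s-s'|/2$.

Suppose $\operatorname{dist}(I_i,I_j)\ge R/8$. Let $M_0$ be the above matrix at some $s\in I_i$ and $s'\in I_j$. Then $|\det M_0|\ge R/32$, and Cramer's rule gives $\|M_0^{-1}\|\le C_m/R$. On $Q_i\times Q_j$ we have $\|M_h-M_0\|\le6K\theta R$. For small $\theta$, Corollary 1 therefore yields
$$|A_i|^2\le|A_i||A_j|\le C\varepsilon^d/R .$$
Keep only the pieces with $\operatorname{dist}(I_i,I_j)<R/8$. This loses volume at most $C(\varepsilon^d/R)^{1/2}$ and leaves a compact set of diameter at most $R/2$.

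Repeat until Case 1 or Case 2 applies. The diameters at which Case 3 is used exceed $\varepsilon^{1/3}$ and at least halve each time. The total loss is thus at most $C\varepsilon^{d/2-1/6}=C\varepsilon^{m+1/3}$. ∎

## D Proof of Theorem 2

**Normal form.** Fix $x_*$ with $\rho(x_*)>0$. We construct $\lambda>0$ and an affine map $T$ with
$$T(0)=x_*,\qquad|\det T|=\lambda^\gamma/\rho(x_*),$$
such that Appendix C applies near the origin to $h(u,u')=\lambda^{-1}g(Tu,Tu')$.

For even $d$, take $\lambda=1$ and choose $T$ to carry $B(x_*)$ to $J$. Corollary 1 then applies near the origin, by continuity.

For odd $d$, first choose coordinates on $e^\perp$ that carry $B(x_*)$ to $J$, and take $e/\kappa(x_*)^{1/3}$ as the last basis vector. Then rescale by $(w,s)\mapsto(\lambda^{1/2}w,\lambda^{1/3}s)$. At the origin, $M_h=J\oplus0$ and $\partial_s^2\partial_{s'}h=1$, while all other entries of $\partial_u^2\partial_{u'}h$ are $O(\lambda^{1/6})$. Fix $\lambda$ so small that $\|\partial_u^2\partial_{u'}h\|\le2$ near the origin.

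To extend $h$, write $h=w^\top Jw'+E$. For small $t$, choose a smooth map $\pi:\mathbb R^{2m}\to\{|w|\le2t\}$ that is the identity on $\{|w|\le t\}$, with $\|D\pi\|\le C_d$ and $\|D^2\pi\|\le C_d/t$. Consider
$$w^\top Jw'+E\big((\pi w,s),(\pi w',s')\big),\qquad|s|,|s'|<t.$$
This agrees with $h$ near the origin. The mixed Hessian of $E$ is $O_d(t)$ on the region used. The new function therefore lies in $\mathcal F_m(K_d,\delta)$, where $K_d$ depends only on $d$ and $\delta\to0$ as $t\to0$. So Lemma 5 applies.

**Local bounds.** A set $A$ is $\varepsilon$-rankable for $g$ exactly when $T^{-1}A$ is $(\varepsilon/\lambda)$-rankable for $h$. Apply Corollary 1 or Lemma 5, and also (3), to $h$. The powers of $\lambda$ cancel. Since $\rho$ is continuous, $x_*$ has a neighbourhood $U$ in which:

1. every compact $\varepsilon$-rankable $A\subset U$ satisfies $\int_A\rho\le C_d\varepsilon^\gamma$;
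2. every cube $Q\subset U$ is covered by $(C_d\int_Q\rho+o(1))\varepsilon^{-\gamma}$ sets that are $\varepsilon$-rankable.

**Global bounds.** Let $Z_b=\{x\in\mathcal X:\rho(x)\ge b\}$. By Lemma 2, $V(g)>0$ and $|\mathcal X\setminus Z_b|\to0$ as $b\to0$. By compactness, there is $r>0$ such that every ball of radius $r$ meeting $Z_b$ lies in one of the neighbourhoods above.

By Lemma 3 and the first local bound, for small $\varepsilon$ every closed $\varepsilon$-rankable $A\subset\mathcal X$ satisfies
$$\int_{A\cap Z_b}\rho\le(2d+2)C_d\,\varepsilon^\gamma .$$
Hence $\liminf\varepsilon^\gamma N(\varepsilon)\ge c_d\int_{Z_b}\rho$, and we let $b\to0$. The same estimate gives
$$N_p(\varepsilon)\ge c_d\,b\,(p-|\mathcal X\setminus Z_b|)\,\varepsilon^{-\gamma}$$
for small $\varepsilon$. This proves the lower bound of Theorem 1 in the regular case.

For the upper bound, divide $\mathcal X$ into cubes of diameter less than $r$. Use the second local bound on cubes meeting $Z_b$, and (3) on the others. This gives
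$$\limsup\varepsilon^\gamma N(\varepsilon)\le C_dV(g)+C(g)\,|\mathcal X\setminus Z_b|.$$
Let $b\to0$. ∎

## E Proof of Theorem 1 for rough kernels

It remains to prove the lower bound when $\nu\le2$. Put $Z_b=\mathcal X$ if $\nu\le1$, and $Z_b=\{x\in\mathcal X:\Pi(x)\ge b\}$ otherwise. By Lemma 2, the following statement suffices.

**Proposition 1.** *Let $\nu\le2$. Almost surely, for all $b,\eta>0$ and all sufficiently small $\varepsilon$, every compact $\varepsilon$-rankable $A\subset Z_b$ has $|A|\le\varepsilon^{\gamma-\eta}$.*

*Proof.* It suffices to treat dyadic $\varepsilon$ and to assume $|A|\ge\varepsilon^\gamma$. Fix a small rational $\theta\in(0,1/4)$ and a large integer $n$. The exponents $C_0,C_1$ below depend only on $d$ and $\nu$. Multiplicative constants may also depend on $k,n,\theta$ and, in Step 4, on $b$, $g$ and the exponent $\beta$ chosen there.

*Step 1: a well-spread subset.* Choose a convex body $S\subset\mathcal X$ for which $|A\cap S|/|S|^\theta$ is at least half its supremum. Put $A'=A\cap S$. Comparison with $\mathcal X$ gives
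$$|A|\le2|A'|^{1-\theta}, \tag{4}$$
so $|A'|\ge\varepsilon^{2\gamma}$ for small $\varepsilon$. For every convex set $S'$, the choice of $S$ also gives
$$|A'\cap S'|\le2|A'|\,(|S\cap S'|/|S|)^\theta. \tag{5}$$

By John's theorem, $S$ lies in a rectangular box $Q$ with $|Q|\le C_d|S|$ and sides between $c\varepsilon^{2\gamma}$ and $C_d$. Round its centre, axes and sides to precision $\varepsilon^{2\gamma+1}$ and double the sides. We may then take $Q$ from a deterministic family of at most $\varepsilon^{-C_0}$ boxes. Denote its sides by $R=\sigma_1\ge\dots\ge\sigma_d$ and its axes by $e_1,\dots,e_d$.

Call $(y_0,\dots,y_n)\in(Q\cap\mathcal X)^{n+1}$ *spread* if all mutual distances are at least $aR$ and
$$|\det(y_1-y_0,\dots,y_d-y_0)|\ge a|Q|.$$
A ball of radius $aR$ occupies at most a fraction $2a$ of $Q$. After rescaling $Q$ to the unit cube, failure of the determinant condition puts some $y_j$ within $a^{1/d}$ of a hyperplane determined by its predecessors. By (5), there is thus a constant $a=a(d,n,\theta)>0$ for which at least half of $(A')^{n+1}$, by volume, is spread.

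*Step 2: one tuple.* Fix a deterministic spread tuple. Put $u_j=\phi(y_j)-\phi(y_0)$ and $v_j=y_j-y_0$. For $\alpha\in\mathbb R^n$,
$$\Big\|\sum_j\alpha_ju_j\Big\|\ge cR^\nu|\alpha|,\qquad\Big\|\sum_j\alpha_ju_j\Big\|\ge c\Big|\sum_j\alpha_jv_j\Big|. \tag{6}$$
The first inequality is a standard separation bound (cf. Schaback, 1995). To prove it, recall that $\mathcal H$ is the Sobolev space $H^{\nu+d/2}$. Pair $\sum\alpha_ju_j$ with a sum of smooth bumps of radius $aR$ that equals $\alpha_j$ at $y_j$ and zero at $y_0$. This function has norm at most $CR^{-\nu}|\alpha|$. For the second inequality, pair with linear functions multiplied by a fixed cutoff equal to one on $\mathcal X$.

Let $\tau_1^2\ge\dots\ge\tau_n^2$ be the eigenvalues of the Gram matrix of the $u_j$. In box coordinates, the matrix with rows $v_1,\dots,v_d$ is $Y\operatorname{diag}(\sigma)$, where $Y$ has entries bounded by one and $|\det Y|\ge a$. So $Y^{-1}$ is bounded, and (6) gives
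$$\tau_i\ge c\sigma_i\quad(i\le d),\qquad\tau_i\ge cR^\nu\quad(i\le n).$$

By (2), the matrix $(\operatorname{curl}(y_0,y_i,y_j))_{i,j\ge1}$ equals $(W(u_i\wedge u_j))$. In an orthonormal eigenbasis of the Gram matrix, its entries above the diagonal are independent, with standard deviations $\tau_i\tau_j$. If the tuple is $\varepsilon$-rankable, all these entries are at most $n\varepsilon$ in absolute value. Using only the entries with $j>d$, this has probability at most
$$C\,(p_1\cdots p_d)^{n-d}\,p_0^{\binom{n-d}2},$$
where
$$p_i=\min\Big(1,\frac\varepsilon{\sigma_iR^\nu}\Big)\quad(1\le i\le d),\qquad p_0=\min\Big(1,\frac\varepsilon{R^{2\nu}}\Big).$$

*Step 3: all sets at once.* Apply Fubini's theorem, Markov's inequality, a union bound over boxes, and Borel–Cantelli. Almost surely, for all small dyadic $\varepsilon$ and every box in the family, the spread $\varepsilon$-rankable tuples have volume at most
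$$\varepsilon^{-C_0-1}|Q|^{n+1}(p_1\cdots p_d)^{n-d}p_0^{\binom{n-d}2}.$$
This event does not refer to $A$. By Step 1, the same volume is at least $|A'|^{n+1}/2$.

Compare the two bounds, using $p_i\ge c\varepsilon$ for $1\le i\le d$ and $|A'|/|Q|\ge c\varepsilon^{2\gamma}$. Taking roots of order $n+1$ and $\binom{n-d}2$ respectively gives
$$|A'|/|Q|\le\varepsilon^{-\zeta}p_1\cdots p_d,\qquad p_0\ge\varepsilon^\zeta,\qquad\zeta=C_1/n.$$
With $t_i=\min(\sigma_i,\varepsilon R^{-\nu})$, it follows that
$$|A'|\le\varepsilon^{-\zeta}\,t_1\cdots t_d,\qquad R^{2\nu}\le\varepsilon^{1-\zeta}. \tag{7}$$

If $\nu\le1$, then $|A'|\le R^d\le\varepsilon^{\gamma(1-\zeta)}$. By (4), taking $n$ large and $\theta$ small finishes this case.

*Step 4: $1<\nu\le2$.* Fix $\beta\in(1,\nu)$. Take a spread tuple in $A'$ and put $B=B(y_0)$. The function $M$ is $(\beta-1)$-Hölder. Lemma 1, applied to the derivatives of $\phi$, gives $\Box M=O(R^{2\beta-2})$ on $Q\cap\mathcal X$. Hence (1) yields
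$$\operatorname{curl}(y_0,y_i,y_j)=v_i^\top Bv_j+q_i^\top v_j-v_i^\top q_j+O(R^{2\beta}),$$
where
$$q_i=\int_0^1\big(M(y_0+tv_i,y_0)-B\big)^\top v_i\,dt=O(R^\beta).$$
Each $\sigma_ie_i$ is a combination of $v_1,\dots,v_d$ with bounded coefficients. Taking these combinations in both indices gives, for $i<j\le d$,
$$\sigma_i\sigma_j\,|e_i^\top Be_j|\le C(\varepsilon+\sigma_iR^\beta+R^{2\beta}). \tag{8}$$

The principal minors of order $2m$ of $(e_i^\top Be_j)$ sum to $\Pi(y_0)^2\ge b^2$, and each is a squared Pfaffian. Since $B$ is bounded, there are $m$ disjoint pairs $i<j$ with $|e_i^\top Be_j|\ge c$.

For such a pair, multiply (8) by $t_it_j/(\sigma_i\sigma_j)\le1$. Since $\gamma\le d/2$, we have $R\ge|A'|^{1/d}\ge\varepsilon$. Together with (7), this gives
$$t_it_j\le C(\varepsilon+t_iR^\beta+R^{2\beta})\le C\varepsilon^{1-\zeta-2(\nu-\beta)}.$$
When $d$ is odd, the one unpaired index satisfies
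$$t_i\le\min(R,\varepsilon R^{-\nu})\le\varepsilon^{1/(1+\nu)}.$$
Substituting into (7),
$$|A'|\le C\varepsilon^{\gamma-(m+1)\zeta-2m(\nu-\beta)}.$$
Now use (4), with $n$ large, $\theta$ small and $\beta$ close to $\nu$. ∎

For small $\varepsilon$, Proposition 1 gives $N_p(\varepsilon)\ge(p-|\mathcal X\setminus Z_b|)\varepsilon^{-\gamma+\eta}$. Choosing $b$ small and letting $\eta\to0$ completes the proof of Theorem 1.

## F Proof of Theorem 3

The upper bound follows from Appendix B, with the utilities described after Definition 1.

For the lower bound we use two published estimates; see Greenleaf and Seeger (2002) for a survey. Let $\Phi$ be smooth and real, let $a$ be smooth with compact support in $\mathbb R^d\times\mathbb R^d$, and for $\lambda\ge1$ put
$$T_\lambda u(x)=\int e^{i\lambda\Phi(x,y)}a(x,y)u(y)\,dy.$$

- If $\det\Phi_{xy}\ne0$ on the support of $a$, then $\|T_\lambda\|_{L^2\to L^2}\le C\lambda^{-d/2}$ (Hörmander, 1973).
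- Suppose that at every zero of $\det\Phi_{xy}$ in the support, the matrix has corank one. Suppose also that the determinant has nonzero derivative there, both in $x$ along the left null vector and in $y$ along the right null vector. Then $\|T_\lambda\|_{L^2\to L^2}\le C\lambda^{-d/2+1/6}$ (Pan and Sogge, 1990).

Take $\Phi=g$ and an interior point $x_*$ with $\rho(x_*)>0$. For even $d$, the first hypothesis holds near $(x_*,x_*)$. For odd $d$, the adjugate of $B(x_*)$ is $\Pi^2ee^\top$. The two derivatives of $\det M$ are therefore $\Pi^2\kappa$ and $-\Pi^2\kappa$, so the second hypothesis holds nearby.

Choose $a$ with small support and equal to one on $U^2$, for a ball $U\subset\mathcal X$ around $x_*$. In both cases $\|T_\lambda\|\le C\lambda^{-\gamma}$, and we may assume $C\ge1$.

Given a partition and utilities, put $b_l=|A_l\cap U|$ and $u_l=\mathbf 1_{A_l\cap U}\,e^{i\lambda f_l}$. Since $\cos t\ge1-|t|$,
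$$b_l^2-\lambda\iint_{A_l^2}|g(x,y)-f_l(x)+f_l(y)|\,dx\,dy\le\operatorname{Re}\langle T_\lambda u_l,u_l\rangle\le C\lambda^{-\gamma}b_l .$$
Divide by $|A_l|$ and sum over the parts of positive volume. Cauchy–Schwarz gives $\sum b_l^2/|A_l|\ge|U|^2$, while $\sum b_l/|A_l|\le L$. Hence
$$|U|^2-\lambda\mathcal E\le CL\lambda^{-\gamma}.$$
Taking $\lambda=(2CL/|U|^2)^{1/\gamma}$ gives $\mathcal E\ge|U|^2/(2\lambda)=cL^{-1/\gamma}$. ∎
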